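# A Sharp Threshold for EFX Orientation in Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Deciding whether a graph has an EFX orientation is NP-complete for symmetric binary additive valuations. Blažej, Gupta, Ramanujan and Strulo traced this hardness to the trees of 1-valued edges that contain a path on five vertices. Without such trees, the problem reduces to 2-SAT. We ask whether these trees matter in a random instance. We show that they do not move the threshold for existence, even when there are linearly many of them.

Suppose that each pair of $n$ agents independently shares a 1-valued edge with probability $a/n$, and otherwise shares a 0-valued edge with probability $b/n=o(1)$. We prove that the existence of an EFX orientation has a sharp threshold at
$$ab\,e^{-2a(1-e^{-a})}=1 .$$
The transition window has width $O(N^{-1/3}\log^3N)$, where $N=n/b$. Outside the window, a linear-time algorithm with high probability finds an EFX orientation or certifies that there is none. The theorem extends to asymmetric binary valuations.

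In particular, let each edge of a random graph with edge probability $o(1)$ have value 1 with a fixed probability $q$, and value 0 otherwise. If $q>1/(1+e^{2-2/e})\approx0.2202$, an EFX orientation exists with high probability. For smaller $q$, it disappears and then reappears as the average degree grows. We also show that independent random lexicographic valuations on $G(n,p)$ are critical throughout the range $n^{-1/2}\ll p\ll1$: the probability of existence stays bounded away from both 0 and 1.

## 1 Introduction

Indivisible goods cannot always be divided without envy, so one has to settle for a relaxation. A prominent one is *envy-freeness up to any good* (EFX) [5]. It permits an agent to envy a bundle only if the envy vanishes whenever a single good is taken out of that bundle. Much of our understanding of EFX comes from settings in which few agents compete for each good.

**Our setting.** We work in the graph model of Christodoulou, Fiat, Koutsoupias and Sgouritsa [6]. Agents are vertices, goods are edges, and an *orientation* hands each edge to one of its ends. EFX orientations need not exist, and deciding their existence is NP-complete [6].

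Later work has mapped the worst case in detail. Zeng and Mehta [19] showed that bipartite graphs always have an EFX orientation. They also reduced the binary case to choosing a root in each tree of 1-valued edges. Zeng [18] characterized the graphs that are orientable under all monotone valuations. Deligkas et al. [9] and Kanellopoulos et al. [14] studied the parameterized complexity of the problem.

Closest to this paper is the work of Blažej et al. [3] on symmetric binary valuations. They solve the problem in linear time, through 2-SAT, when no tree component of 1-valued edges contains the five-vertex path $P_5$. They prove NP-completeness once $P_5$ is allowed.

Their dichotomy suggests a question. In a sparse random instance, a constant fraction of the agents lie in trees that contain $P_5$, so the instance is far from the tractable class.

*When does a random instance have an EFX orientation, and do the trees that cause NP-hardness affect the answer?*

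Random valuations are well studied when any agent may receive any good [10, 16]. We know of no earlier threshold result for EFX orientations.

**Our contributions.** In the random instance $\mathcal I(n;a,h,b)$, each pair $uv$ of agents is treated independently.

- With probability $a/n$, it is an edge that both ends value at 1.
- With probability $h/n$, it is an edge that $u$ values at 1 and $v$ at 0. The reverse also has probability $h/n$.
- If none of these occurs, then with probability $b/n$ it is an edge that both ends value at 0.

The case $h=0$ is the symmetric setting of [3]. We write *whp* for "with probability tending to 1 as $n\to\infty$".

**Theorem 1.** *Let $a,b>0$ and $h\ge0$ be arbitrary functions of $n$ with $a+2h\le n$ and $b=o(n)$. Put $N=n/b$, $\varepsilon=N^{-1/3}\log^3N$, and*
$$\Lambda=ab\,\exp\!\big(-2(a+h)+2ae^{-(a+h)}\big).$$

1. *If $\Lambda\le1-2\varepsilon$, then whp $\mathcal I(n;a,h,b)$ has an EFX orientation, and a linear-time algorithm finds one.*
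2. *If $\Lambda\ge1+2\varepsilon$, then whp it has none, and this is certified in linear time using only $P_5$-free trees.*

The quantity $\Lambda$ is computed from the $P_5$-free trees alone. Thus the tractable part of the instance determines the threshold. The exponent $1/3$ cannot be improved in this general statement (Section 6.2).

The first consequence is that existence is not monotone in the density of the graph.

**Corollary 2.** *Fix $q\in(0,1)$. Let each edge of $G(n,c/n)$ independently have value 1 for both ends with probability $q$, and value 0 for both otherwise. Put $q^*=1/(1+e^{2-2/e})$.*

1. *If $q>q^*$, an EFX orientation exists whp for every $c=o(n)$.*
2. *If $q<q^*$, there are constants $0<c_-<1/q<c_+$ such that, for fixed $c$, an EFX orientation exists whp when $c<c_-$ or $c>c_+$, and whp does not exist when $c_-<c<c_+$.*

For example, $q=0.1$ gives $c_-\approx3.7$ and $c_+\approx21.0$.

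The second consequence is that non-existence requires the two ends of an edge to have strongly correlated opinions of it.

**Corollary 3.** *Let each edge of $G(n,c/n)$ independently receive the pair of values $(i,j)\in\{0,1\}^2$ with a fixed probability $q_{ij}>0$, where $q_{01}=q_{10}$. If $q_{11}q_{00}/q_{10}^2<e^2$, then an EFX orientation exists whp for every $c=o(n)$. This holds in particular when the two values are independent. The constant $e^2$ is best possible.*

Binary instances reach the critical point only for special choices of the parameters. With strict rankings, a whole range of densities is critical.

**Theorem 4.** *There is an absolute constant $\sigma>0$ with the following property. Let $p\to0$ and $p\sqrt n\to\infty$. Let every agent of $G(n,p)$ have a lexicographic valuation given by an independent, uniformly random ranking of her edges. Then, for all large $n$, the probability that an EFX orientation exists lies in $[\sigma,1-\sigma]$.*

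The proof of Theorem 1 follows the chains of forced choices that begin when a tree is rooted. Such chains use up trees that have two options. They also create new ones, by removing options from trees that contain $P_5$. We show that the first effect outweighs the second for all $a$ and $h$. A similar mechanism is known for random $(2+p)$-SAT [1, 17]. The appendix describes this and the other ideas that we borrow from random satisfiability.

## 2 Preliminaries

Graphs are simple and logarithms are natural. Inequalities are claimed only for large $n$. Statements marked (♣) are proved in the appendix.

*Valuations and orientations.* Each agent $u$ has an additive valuation $w_u$ that is zero on the edges not incident to $u$. An orientation gives $u$ the bundle $X_u$ of edges directed towards her. It is *EFX* if $w_u(X_u)\ge w_u(X_v\setminus\{g\})$ for all agents $u,v$ and all $g\in X_v$. A valuation is *lexicographic* if each incident edge is worth more than all lower-ranked incident edges together.

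*Binary instances.* An agent *values* an edge if it is worth 1 to her. An edge is a *1-edge*, a *one-sided edge* or a *0-edge* according as two, one or none of its ends value it. The 1-edges form the graph $G_1$, and $N_1(u)$ is the neighborhood of $u$ in $G_1$.

*Tight trees.* A *tight tree* is a component of $G_1$ that is a tree on at least two vertices, none of which values a one-sided edge. A *support vertex* of a tree is a vertex adjacent to a leaf.

*Parameters.* In the context of Theorem 1 we write
$$p=1/N,\qquad L=\log N,\qquad \nu=a+h,\qquad x=ae^{-\nu},\qquad \mu=\frac na\,x^2e^{2x}.$$
Then $\Lambda=p\mu$, $\;x\le1/e$, $\;\mu\le n$, and $\varepsilon^3N=L^9$.

## 3 Basic Properties of Random Instances

### 3.1 From orientations to states

The following characterization is contained in the proof of Lemma 3.1 of Zeng and Mehta [19].

**Proposition 5 (♣).** *A binary instance has an EFX orientation if and only if one can pick a root $r_T$ in each tight tree $T$ so that $\bigcup_TN_1(r_T)$ spans no 0-edge. Given such roots, an EFX orientation can be found in linear time.*

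We assign to each tight tree two or three pairwise disjoint vertex sets, called its *states*.

| Tree | Contains $P_5$ | States |
|---|---|---|
| Star with $d\ge1$ leaves | no | the center; the set of all leaves |
| Double star with centers $u,u'$ | no | $\{u\}$; $\{u'\}$ |
| Double broom with ends $u,u'$ | yes | $\{u\}$; $\{u'\}$; $N_1(u)$ |
| At least three support vertices | yes | three support vertices, as singletons |

A single edge counts as a star with one leaf. A *double star* is a tree of diameter 3. A *double broom* is a path from $u$ to $u'$ with at least one interior vertex, together with $d\ge1$ leaves at $u$ and $d'\ge d$ leaves at $u'$. The table is exhaustive, because deleting the leaves of a tree with at most two support vertices leaves a path or nothing.

**Observation 6.** *Every state equals $N_1(r)$ for some vertex $r$ of its tree. In a $P_5$-free tree, every set $N_1(r)$ contains a state.*

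The second sentence is the reason behind the 2-SAT reduction of [3].

**Definition 7.** A *state system* is a family of *variables*, each having two or three nonempty sets as states. All states are pairwise disjoint, and $U$ denotes their union. The *weight* $\pi(T)$ of a variable $T$ is the product of the sizes of its states. Put
$$B=2\sum_{T\text{ with two states}}\pi(T),\qquad C=3\sum_{T\text{ with three states}}\pi(T).$$
Given a graph on $U$, a *solution* is an independent set that is the union of one state from each variable.

In a *random state system*, every pair in $U$ is independently an edge with probability $p$. We ignore pairs that join two different states of the same variable. They do not affect solutions, and our arguments never inspect them.

Note that $|U|\le B+C$.

### 3.2 Counting the tight trees

**Lemma 8 (♣).** *Suppose that $\Lambda\le2$. Then whp the state system of the tight trees satisfies:*

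1. *every weight is at most $L$;*
2. *$|B-\mu|\le N^{2/3}$;*
3. *$C\le\frac34\mu+\frac1{20}N$.*

The closed form of the threshold comes from item 2. Single edges, larger stars and double stars contribute to $B$ the three terms of
$$x^2+2x^2(e^x-1)+x^2(e^x-1)^2=x^2e^{2x},\tag{1}$$
each multiplied by $n/a$.

## 4 Threshold I: finding an orientation

This section proves the following statement.

**Lemma 9.** *Consider a random state system with all weights at most $L$, with $pB\le1-\varepsilon$, and with $pC\le0.8$. A linear-time algorithm whp finds a solution.*

We cannot just discard one state of each three-state variable, since this can increase $pB$ by a constant. The algorithm therefore keeps all states available until an edge rules them out.

### 4.1 Propagation with one repair

A variable is *free* or *set*, and a state of a free variable is *live* or *dead*. Initially all variables are free and all states are live. The algorithm keeps a set $R$ of selected vertices and a queue $Q\subseteq R$ of vertices that have not been scanned.

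To *set* a variable is to name one state as its *choice* and another as its *spare*, and to add the choice to $R$ and $Q$. To *test* a pair is to look up whether it is an edge.

While a free variable exists, the algorithm runs a *round*. It sets the first free variable, using two of its live states as choice and spare. Then, while $Q$ is nonempty, it removes a vertex $v$ from $Q$ and *scans* it as follows.

- **Step 1 (propagate).** For each free variable $T$, test $v$ against the vertices in the live states of $T$, one at a time in a fixed order. When an edge is found, the state concerned dies. As soon as $T$ has only one live state, set $T$ and stop testing it. Its choice is the live state, its spare is the state that has just died, and its *parent* is the variable containing $v$.

- **Step 2 (check).** Test all untested pairs between $v$ and $Q$. If any is an edge, the scan has a *conflict*. At the first conflict of the round, perform Step 3. At the second, abort.

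- **Step 3 (repair).** Follow the parents from the variable containing $v$ back to the first variable of the round. For every variable on this path, remove its choice from $R$ and $Q$, and add its spare to both. Test all untested pairs between the added vertices and the vertices of $R$ scanned in this round. Abort if any is an edge.

**Lemma 10.** *The algorithm runs in linear time. If it does not abort, the final set $R$ is a solution.*

*Proof.* We show that the following holds after each scan:

(∗) *No scanned vertex of $R$ has a neighbor in $R$ or in a live state of a free variable.*

Setting a variable moves a live state into $R$, so it preserves (∗) for the vertices scanned earlier. If the scan of $v$ has no conflict, Steps 1 and 2 establish (∗) for $v$.

In a repair, $v$ leaves $R$. Consider a spare $S$ that enters $R$. It was live when the round began, so it has no neighbor among the vertices of $R$ from earlier rounds. The tests of the present round have found at most one edge at $S$, namely the edge that killed it. The other end of that edge lies in the parent's choice, which has just left $R$. Step 3 tests all remaining pairs between $S$ and scanned vertices of $R$. Hence (∗) is preserved.

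At the end, $R$ consists of one state from each variable, and all its vertices have been scanned. So $R$ is a solution.

Each vertex enters $Q$ at most once, and each variable is repaired at most once. The tests at a vertex can be carried out by traversing its adjacency list. This gives the running time. ∎

### 4.2 The algorithm rarely aborts

Every tested pair has a scanned end, and the vertices of free variables have never been scanned. So Step 1 never repeats a test. Consequently, given the history, every test finds an edge with probability $p$.

There are at most $|U|\le2N$ scans and at most $N$ rounds. Let $Y_t$ be the number of vertices added to $Q$ in Step 1 of scan $t$. After that scan, let
$$\beta_t=2p\sum|S|\,|S'|,$$
where the sum is over the free variables with exactly two live states $S,S'$. Thus $\beta_0=pB$. Put $\delta_t=(\varepsilon+pt)/400$.

**Claim 11.** *Whp, at every scan, $\mathbb E[Y_{t+1}\mid\text{history}]\le1-\delta_t$.*

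*Proof.* Starting a round can only remove a term from $\beta_t$. Given the history, Step 1 acts independently on the free variables.

A variable with two live states $S,S'$ adds at most $2p|S||S'|$ vertices to $Q$ in expectation. It stays free with probability at most $(1-p)^2$.

A variable $T$ with three live states adds at most $3p^2\pi(T)$ vertices in expectation, since two of its states must die. Its expected contribution to $\beta_{t+1}$ is at most $6p^2\pi(T)$.

Since $pC\le0.8$, the conditional expectations satisfy
$$\mathbb E\,Y_{t+1}\le\beta_t+p,\qquad \mathbb E\,\beta_{t+1}\le(1-p)^2\beta_t+1.6p.$$
Therefore $Z_t=(\beta_t-0.9)(1-p)^{-2t}$, stopped when the run ends, is a supermartingale.

The contribution of a variable to $\beta$ changes in a scan only if the scanned vertex has a neighbor in that variable. It then changes by at most $2pL$. So the conditional variance of $\beta_{t+1}$ is at most $p|U|(2pL)^2\le8p^2L^2$.

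Also $(1-p)^{-2t}\le e^5$ for $t\le2N$. The martingale part of $Z$ thus has total variance $O(L^2/N)=o(\varepsilon^2)$. By Doob's inequality, whp $Z_t\le Z_0+\varepsilon/2\le0.1-\varepsilon/2$ for all $t$. Writing $\rho=(1-p)^{2t}$ and using $pt\le2$, we obtain
$$1-\beta_t\ge0.1(1-\rho)+\tfrac12\varepsilon\rho\ge0.04\,pt+0.003\,\varepsilon\ge\delta_t+p.\qquad∎$$

For the analysis, we halt the run as soon as the bound in Claim 11, or a bound in the next claim, is violated. The *first part* of a round lasts until its first conflict, or until its end if there is none. The *second part* follows the repair.

**Claim 12.** *Whp every round satisfies the following, where $\delta=\delta_s$ and $s$ is the number of scans before the round.*

1. *The first part has at most $14L^2/\delta^2$ scans, and $|Q|\le7L^2/\delta$ throughout it.*
2. *The repair adds at most $4L^2/\delta$ vertices.*
3. *The second part has at most $34L^2/\delta^2$ scans, and $|Q|\le17L^2/\delta$ throughout it.*

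*Proof.* Given the history, each $Y_t$ in the round is a sum of independent terms in $[0,L]$ with total mean at most $1-\delta$. Put $\eta=\delta/(2L)$. Since $e^u\le1+u+u^2$ on $[0,1]$,
$$\mathbb E\,e^{\eta Y_t}\le e^{\eta(1+\delta/2)(1-\delta)}\le e^{\eta(1-\delta/2)}.$$
Fix one part of the round. Let $\ell_0$ be the initial size of $Q$, and let $\ell_j$ be its size after Step 1 of the $j$-th scan of that part. Then $\exp(\eta(\ell_j-\ell_0+j\delta/2))$ is a nonnegative supermartingale. By the maximal inequality, except with probability $N^{-3}$,
$$\ell_j+j\delta/2\le\ell_0+6L^2/\delta\qquad\text{for all }j.\tag{2}$$
In the first part $\ell_0\le L$, which gives item 1.

Give the initial choice of the round generation 0. In the first part, vertices added while scanning a vertex of generation $g$ have generation $g+1$. The expected size of generation $g$ is at most $L(1-\delta)^g$. So, except with probability $LN^{-3}$, generation $\lceil3L/\delta\rceil$ is empty. The repair path then has at most $4L/\delta$ variables, which gives item 2.

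The second part therefore starts with $\ell_0\le11L^2/\delta$, and (2) gives item 3. A union bound over the at most $N$ rounds finishes the proof. ∎

*Proof of Lemma 9.* By the two claims, the run is halted with probability $o(1)$. It remains to bound the probability of an abort before any halt.

Suppose scan $t$ lies in the first part of a round that began after $s$ scans. Then $p(t-s)=O(pL^2/\varepsilon^2)=o(\varepsilon)$, so $\delta_s\ge\delta_t/2$. Step 2 of this scan makes at most $14L^2/\delta_t$ tests. The expected number of rounds with a conflict is therefore at most
$$\sum_{t\le2N}\frac{14pL^2}{\delta_t}=O\big(L^2\log(1/\varepsilon)\big)=O(L^3).$$

After the first conflict of a round, an abort needs an edge in Step 3 or in a later Step 2. By Claim 12, these steps make $O(L^4/\varepsilon^3)$ tests in that round. So the probability of an abort is
$$O(L^3)\cdot O(pL^4/\varepsilon^3)=O(L^{-2}).$$
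Lemma 10 completes the proof. ∎

## 5 Threshold II: obstructions among the $P_5$-free trees

### 5.1 Two-state variables suffice

**Lemma 13.** *Consider a random state system in which every variable has two states and weight at most $L$. If $pB\ge1+\varepsilon$, then whp there is no solution.*

*Proof.* We first find a long chain of implications whose last vertex lies in no solution. Read backwards, the chain forces many vertices into every solution. We then derive a contradiction from those vertices.

By deleting variables, we may assume $1+\varepsilon\le pB\le2$. Then $|U|\le2N$. Put
$$M=\lfloor\varepsilon N/(100L)\rfloor,\qquad D=\varepsilon M/(100L^2).$$

**The exploration.** All variables start *unused*, and we keep a stack of vertices. A *scan* pops the top vertex $v$ and tests it against all vertices of unused variables.

A variable in which $v$ has a neighbor is *hit* and becomes used. In each such variable we select one neighbor $u$ of $v$, and we push the vertices of the state that does not contain $u$. These vertices are *children* of $v$, and $u$ is their *witness*. Every solution $R$ has two properties:

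- (A) If a vertex lies in $R$, so do its children.
- (B) If a child does not lie in $R$, its witness does.

Two vertices that are on the stack together are both unscanned, and both belong to used variables. Hence the exploration never tests that pair.

We will make at most $4M$ scans. We will also mark at most $3M$ variables as used without a hit. By Chernoff's bound, whp there are at most $9M$ hits in total, and we halt if there are more. Whp no scan has more than $L$ hits, so every vertex has at most $L^2$ children.

Each used variable accounts for at most $2Lp$ of $pB$. So the unused variables always account for at least $1+\varepsilon-24MLp\ge1+0.76\varepsilon$. Let $Y_i$ be the number of children produced by scan $i$. Given the history,
$$\mathbb E\,Y_i\ge(1-2Lp)(1+0.76\varepsilon)\ge1+\varepsilon/2,\qquad \operatorname{Var}Y_i\le L\,\mathbb E\,Y_i\le2L.$$
By Doob's inequality, the associated martingale stays in $[-D,D]$ except with probability $8ML/D^2=O(L^{-3})$. So whp
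$$\sum_{s<i\le t}(Y_i-1)\ge\varepsilon(t-s)/2-2D\qquad\text{for all }s\le t.\tag{3}$$

**First phase.** Make $3M$ scans. If the stack is empty before a scan, push a vertex of an unused variable and mark that variable as used.

Let $\ell_t$ be the height of the stack after scan $t$. Let $\tau$ be the last time in $[M,3M]$ at which $\ell_t$ attains its minimum over that interval. By (3),
$$\ell_\tau\ge\varepsilon M/3,\qquad\text{and}\qquad \ell_t\ge\ell_M+\varepsilon M/3\ge\ell_\tau+\varepsilon M/3\quad\text{for }2M\le t\le3M.$$
In particular, $\tau<2M$.

Let $y$ be the top vertex at time $\tau$. For the rest of the phase the height exceeds $\ell_\tau$, and all entries at positions $\ell_\tau$ and above are descendants of $y$. Each of the last $M$ scanned vertices is thus a descendant of $y$ that shared the stack with at least $\varepsilon M/3$ other descendants. This gives a set $\mathcal P_1$ of at least $\varepsilon M^2/3$ untested pairs of descendants of $y$.

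Every vertex on the stack at time $\tau$ is a child of a proper ancestor of $y$. Hence the number $k$ of proper ancestors of $y$ satisfies
$$k\ge\varepsilon M/(3L^2)\ge2D+1.$$
The path from the oldest ancestor to $y$ contains $k$ children, and they lie in distinct variables. Let $W$ be the set of their $k$ witnesses. No vertex of $W$ has been scanned.

**Second phase.** Replace the contents of the stack by $W$ and make $M$ more scans, stopping if the stack empties. By (3), the height after $j$ of these scans is at least $1+\varepsilon j/2$. So the stack does not empty. We obtain a set $\mathcal P_2$ of at least $\varepsilon M^2/5$ untested pairs, whose vertices lie in $W$ or descend from $W$.

**The contradiction.** Now reveal the pairs in $\mathcal P_1$ and $\mathcal P_2$. Since $p\varepsilon M^2=\Theta(L^7)$, whp each set contains an edge.

Suppose that $R$ is a solution. By (A) and the edge in $\mathcal P_1$, neither $y$ nor any ancestor of $y$ lies in $R$. By (B), $W\subseteq R$. By (A), $R$ contains both ends of the edge in $\mathcal P_2$, a contradiction. ∎

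### 5.2 Combining the two bounds

*Proof of Theorem 1.* Adding 0-edges cannot turn a state system without a solution into one with a solution. So if $\Lambda>2$, we may decrease $b$ until $\Lambda=2$. We can therefore apply Lemma 8 in both parts.

Condition on the 1-edges and the one-sided edges, and assume the conclusions of that lemma. A pair that joins different tight trees, or lies within one state, is not among these edges. It is therefore a 0-edge with probability $p$, independently of the other pairs. So the tight trees form a random state system.

If $\Lambda\le1-2\varepsilon$, then $pB\le1-\varepsilon$ and $pC\le0.8$. Lemma 9 gives a solution whp. Observation 6 and Proposition 5 turn it into an EFX orientation in linear time.

If $\Lambda\ge1+2\varepsilon$, then $pB\ge1+\varepsilon$. By Lemma 13, whp the system of $P_5$-free tight trees has no solution. By Observation 6 and Proposition 5, there is no EFX orientation. As in [3], this system is a 2-CNF formula with one variable per tree and at most one clause per 0-edge. It is refuted in linear time [2]. ∎

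## 6 Effect of the valuation distribution

### 6.1 Density and correlation

*Proof of Corollary 2.* Here $a=cq$, $h=0$ and $b=(1+o(1))c(1-q)$. Thus
$$\Lambda=(1+o(1))\,\frac{1-q}{q}\,(xe^x)^2,\qquad x=cq\,e^{-cq}.$$
As $c$ grows, $x$ increases from 0 to $1/e$, which it reaches at $c=1/q$. It then decreases to 0. So the main term has maximum $\frac{1-q}{q}e^{-2+2/e}$, which is below 1 exactly when $q>q^*$. For $q<q^*$, the main term equals 1 at exactly two points $c_-<1/q<c_+$. Apply Theorem 1. ∎

*Proof of Corollary 3.* Put $\kappa=q_{11}q_{00}/q_{10}^2$, so that $ab=(1+o(1))\kappa h^2$. Since $x\le a$ and $he^{-h}\le1/e$,
$$\Lambda=(1+o(1))\,\kappa\,(he^{-h})^2e^{-2(a-x)}\le(1+o(1))\,\kappa/e^2.$$
This proves the positive statements.

For $\kappa>e^2$, choose $c$ and the $q_{ij}$ so that $cq_{10}=1$, $cq_{11}=a$ and $cq_{00}=\kappa/a$. If $a$ is a small enough constant, then $\Lambda$ tends to a limit above 1. ∎

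### 6.2 The width of the window

We use the following consequence of Theorem 1.1 of Bollobás et al. [4], in the independent-clause form given in Section 3 of their paper.

**Proposition 14 ([4]).** *For every $\lambda>0$ there is $\sigma_\lambda>0$ with the following property. Include each of the $4\binom K2$ two-literal clauses on $K$ variables independently with probability $p$. If $K$ is large and $|2Kp-1|\le\lambda K^{-1/3}$, then the probability of satisfiability lies in $[\sigma_\lambda,1-\sigma_\lambda]$.*

Take $h=0$, $a=n^{-2/3}$ and $\Lambda=1+O(N^{-1/3})$, so that $N\sim n^{1/3}$. Whp $G_1$ is a matching, and its size $K$ satisfies $2Kp=\Lambda+o(N^{-1/3})$. The instance is then exactly the formula of Proposition 14. So the probability of existence is bounded away from 0 and 1. Hence $\varepsilon$ in Theorem 1 cannot be replaced by any constant multiple of $N^{-1/3}$.

### 6.3 Strict rankings

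*Proof of Theorem 4.* Put $N=1/p$ and $\Delta=np$. Then $N\to\infty$ and $N=o(\Delta)$. Generate the rankings from independent uniform labels $\xi_{uv}\in[0,1]$ on the ordered pairs, with $u$ preferring the edges $uv$ of smaller label $\xi_{uv}$.

Call an edge *contested* if it is the first choice of both its ends. The contested edges form a matching. Let $K$ be its size and $W$ its vertex set.

**Counting.** Fix at most four vertices. Their numbers of neighbors among the other vertices are independent binomial variables. For such a variable $X$ and fixed $j\ge1$,
$$\mathbb E\frac1{X+j}=\frac{1+O(1/\Delta)}{\Delta},\qquad \mathbb E\frac1{(X+j)(X+j+1)}=O(\Delta^{-2}).$$
So a given pair is contested with probability $(1+O(1/\Delta))p/\Delta^2$. Two given disjoint pairs are both contested with probability $(1+O(1/\Delta))p^2/\Delta^4$. Hence $\mathbb EK=N/2+o(1)$ and $\operatorname{Var}K=O(N)$, and whp $2Kp=1+o(K^{-1/3})$.

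Whp the following also hold.

- (i) Every agent $u$ has a second choice, and its label $t_u$ is at most $\Delta^{-1/2}$.
- (ii) If $u\in W$ has second choice $uv$, then $uv$ is not the first choice of $v$, and $v\notin W$.

Indeed, (i) fails with probability at most $ne^{-\Omega(\sqrt\Delta)}$. The expected number of violations of (ii) is
$$O(n^3p^2\Delta^{-4}+n^4p^3\Delta^{-5})=O(N/\Delta)=o(1).$$

**Reduction to 2-SAT.** Assume (i) and (ii). We claim that an EFX orientation exists if and only if one can select an end of each contested edge, its *winner*, so that no two winners are adjacent.

In any orientation, the holder of a contested edge is envied by the other end. Under EFX she holds nothing else. So no edge joins two such holders.

Conversely, suppose the winners are given. Give each winner her contested edge, each other vertex of $W$ her second choice, and each remaining agent her first choice. These edges are distinct by (ii). Give every other edge to an end that is not a winner. Only winners are envied, and each holds a single edge. This proves the claim.

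**The distribution of the formula.** Reveal the two best edges of every agent, together with her labels on them. This determines $K$ and whether (i) and (ii) hold. By (ii), the only revealed edges inside $W$ are the contested ones.

For any other pair $uv$ in $W$, we have learned only that if it is an edge, then $\xi_{uv}>t_u$ and $\xi_{vu}>t_v$. These pairs are therefore edges independently, with probabilities
$$\frac{p(1-t_u)(1-t_v)}{1-p+p(1-t_u)(1-t_v)}\in\big[(1-2\Delta^{-1/2})p,\;p\big].$$
Each such edge is a clause that forbids two winners. Since $\Delta^{-1/2}=o(K^{-1/3})$, the theorem follows from Proposition 14 with $\lambda=1$ and the monotonicity of satisfiability. ∎

## 7 Concluding Remarks

Trees containing $P_5$ make binary EFX orientation NP-hard, yet in the random model the threshold is set by stars and double stars. We have not determined how the other trees affect the probability of existence inside the window, or whether the factor $\log^3N$ can be removed.

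For lexicographic valuations with $p=O(n^{-1/2})$, condition (ii) above no longer holds whp, because second choices begin to compete with first choices. That range remains open.

## A Appendix

### Additional related work

*Random 2-SAT.* The threshold is due to Chvátal and Reed [7] and Goerdt [13], and the scaling window to Bollobás et al. [4]. Cooper, Frieze and Sorkin [8] allow prescribed literal degrees. For two-state variables, the condition $pB=1$ is the analogue of their criterion.

*Mixed formulas.* Monasson et al. [17] predicted that a limited linear number of 3-clauses leaves the 2-SAT threshold unchanged. Achlioptas et al. [1] proved this by analyzing unit propagation. Our bound on $C$ plays the role of their bound on the number of 3-clauses. In our model the bound needs no assumption, since Lemma 8 supplies it for all $a$ and $h$.

*Proof techniques.* Unit propagation with limited backtracking was analyzed by Frieze and Suen [12]. The two phases of Lemma 13 resemble the hourglasses of [4], and the use of depth-first search follows [15]. The moment computations for tree components go back to Erdős and Rényi [11].

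### Proof of Proposition 5

Consider an EFX orientation. Each tight tree has a vertex $r$ that receives no edge of the tree. Her bundle has value 0. Each $v\in N_1(r)$ holds the edge $rv$, so $v$ can hold nothing else. Hence no 0-edge has both ends in the union of these neighborhoods.

Conversely, suppose that suitable roots are given. Give each one-sided edge to the end that values it.

A component of $G_1$ with at least two vertices that is not tight contains a cycle, or a vertex that now holds an edge she values. Orient such a cycle cyclically, and orient a spanning forest away from the cycle or from that vertex. Orient the other edges of the component arbitrarily. Every vertex of the component then holds an edge she values.

Orient each tight tree away from its root. Give each 0-edge to an end outside $\bigcup_TN_1(r_T)$.

The graph is simple, so every agent values every other bundle at most at 1. Hence only roots can be envious. They envy only vertices of $\bigcup_TN_1(r_T)$, and each of these holds exactly one edge. All steps take linear time. ∎

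### Proof of Lemma 8

**Series over trees.** For an unlabeled tree $T$ with at least two vertices, put $\omega(T)=x^{|T|}/|\mathrm{Aut}(T)|$.

A single edge has $\omega=x^2/2$ and weight 1. A star with $d\ge2$ leaves has $\omega=x^{d+1}/d!$ and weight $d$. Double stars have weight 1, and their values of $\omega$ sum to $x^2(e^x-1)^2/2$. By (1),
$$2\sum_{T\ P_5\text{-free}}\pi(T)\,\omega(T)=x^2e^{2x}.\tag{4}$$

For the trees containing $P_5$, first take $x=1/e$. Cayley's formula and the identity $\sum_{k\ge1}k^{k-2}e^{-k}/k!=1/2$ give
$$\sum_{T\supseteq P_5}\omega(T)=\frac12-x-\frac{x^2}2-x(e^x-1-x)-\frac{x^2(e^x-1)^2}2<0.023.$$
Among these trees, only double brooms have weight above 1. For them $\pi-1=d\le(d+d')/2$. With $j$ denoting the number of interior path vertices,
$$\sum_{T\supseteq P_5}(\pi(T)-1)\,\omega(T)\le\frac12\sum_{d,d',j\ge1}\frac{d\,x^{d+d'+j+2}}{d!\,d'!}=\frac{x^4e^x(e^x-1)}{2(1-x)}<0.010.$$
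Each $\omega(T)/x^2$ is nondecreasing in $x$. So for every $x\le1/e$,
$$3\sum_{T\supseteq P_5}\pi(T)\,\omega(T)\le0.099\,e^2x^2\le0.74\,x^2.\tag{5}$$
The factorials in the terms for stars and double brooms show that $\sum_Te^{2\pi(T)}\omega(T)$ converges at $x=1/e$. Hence
$$\sum_Te^{2\pi(T)}\omega(T)=O(x^2).\tag{6}$$

**Large trees.** A given labeled tree on $k$ given agents is a tight tree with probability
$$\Big(\frac an\Big)^{k-1}\Big(1-\frac{a+2h}n\Big)^{\binom{k-1}2}\Big(1-\frac\nu n\Big)^{k(n-k)}.\tag{7}$$
For $n\ge15$ we have $\binom{k-1}2+k(n-k)\ge0.4kn$. So (7) is at most $(z/n)^{k-1}$, where $z=ae^{-0.4\nu}<0.92$.

By Cayley's formula, the expected number of tight trees on $k$ vertices is at most $n(ez)^{k-1}$. Over the $k$-vertex trees with at most two support vertices, the sum of $1/|\mathrm{Aut}(T)|$ is at most $1+(e-1)^2/2<3$. So the expected number of tight trees of this kind is at most $3nz^{k-1}$.

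By passing to subsequences, we may treat the cases below separately. If $\nu\ge3\log n$, then $nz=o(1)$ and $\mu=o(1)$. Whp there is no tight tree, and the lemma holds. Assume from now on that $\nu<3\log n$.

Call a tree *large* if it has more than $n^{0.1}$ vertices, and *small* otherwise. Since $z<0.92$, whp every large tight tree has at least three support vertices. It then has weight 1, and it contributes 0 to $B$ and 3 to $C$.

If $N\ge n^{0.95}$, there are at most $n^{0.9}=o(N)$ large trees. Otherwise $ae^{-2\nu}\le\mu/n\le2N/n=o(1)$, and so
$$z=(ae^{-2\nu})^{0.1}\,a^{0.9}e^{-0.2\nu}=o(1).$$
In that case whp there is no large tight tree. In both cases, the large trees contribute $o(N)$ to $C$.

**Small trees.** By (7), the expected number of tight copies of a small tree $T$ is
$$(1+O(n^{-0.7}))\,\frac na\,\omega(T),$$
uniformly in $T$. By (6), the expected number of small tight trees of weight above $L$ is $O(\mu e^{-2L})=O(1/N)$. This proves item 1.

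Let $B'$ and $C'$ be the contributions of the small trees to $B$ and $C$. We use (4), (5) and $\mu\le\min(n,2N)$. The large terms of (4) are negligible, so
$$\mathbb EB'=\mu+O(N^{0.3}),\qquad \mathbb EC'\le\tfrac34\mu.$$

Distinct tight trees are vertex-disjoint. For two disjoint small labeled trees, the events of being tight interact only through the pairs between them. Their joint probability is therefore $1+O(n^{-0.7})$ times the product of their probabilities. Together with (6), this bounds the variances of $B'$ and $C'$ by
$$O(\mu+n^{-0.7}\mu^2)=O(N^{1.3})=o(N^{4/3}).$$
Chebyshev's inequality gives items 2 and 3. ∎
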